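# The Spectrum Matters: Sharp Probe Counts for Gram-Bounded Displacements in Wide Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Probing methods predict a model's attributes from the responses of one layer to a few learned vectors. We ask how many probes this takes, and whether transposed, Gram or higher-order views can lower the count. We study $m\times n$ layers whose displacement $\Delta$ from a known reference satisfies $\Delta^\top\Delta\preceq\Gamma$ for a known $\Gamma$. The benchmark is an arbitrary metanetwork that reads every weight through independent Gaussian noise of standard deviation $\sigma$. The count is governed by

$$\kappa_\sigma(\Gamma)=\inf_{x>0}\Big\{x+\operatorname{tr}\big[\Gamma(\Gamma+\sigma^2xI)^{-1}\big]\Big\}.$$

At most $(1+\varepsilon)\kappa_\sigma(\Gamma)+C$ first-order, one-sided, non-adaptive probes reproduce the entire noisy layer to total variation $\delta$, where $C$ depends only on $\varepsilon$ and $\delta$. With an unrestricted encoder, they match the benchmark within $\delta$ on every task with loss in $[0,1]$. Conversely, suppose $m\ge C\operatorname{rank}\Gamma$. Then some task that the benchmark solves defeats every adaptive procedure using at most $(1-\varepsilon)\kappa_\sigma(\Gamma)-C$ products with $\Delta$ or $\Delta^\top$. In this regime, richer views do not improve even the leading constant of the worst-case count.

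## 1 Introduction

Public repositories hold many fine-tuned checkpoints whose training history is unknown. Weight-space learning tries to recover that history by training a metanetwork on the parameters. Since a single layer can have millions of entries, scalable methods read only its responses to a few probes (Kahana et al., 2025; Horwitz et al., 2025).

Recent work has improved probing in two ways. MVProbe (Heo et al., 2026) adds transposed and Gram views. DSProbe (Shin et al., 2026) subtracts a reference, and its refined version reaches earlier accuracy with fewer probes. Shin et al. also prove that higher-order responses separate more matrices, yet observe no consistent gain from them. This leaves a basic question open: which property of the displacement determines the number of probes?

We answer it for Model Trees described by a bound $\Gamma$ on the Gram matrix of the displacement. We make no assumption on the optimizer, the schedule or the attribute. We ask for probes that reproduce the distribution of the whole layer observed under Gaussian noise, since such probes can stand in for any predictor that tolerates that noise.

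Our contributions are as follows:

- We construct $(1+\varepsilon)\kappa_\sigma(\Gamma)+C$ first-order probes that reproduce the noisy layer for every leaf with $\Delta^\top\Delta\preceq\Gamma$. The constant does not depend on the layer dimensions (Theorem 1).
- We prove a matching lower bound for all adaptive, two-sided procedures when the output dimension is a sufficiently large multiple of $\operatorname{rank}\Gamma$. For other shapes, it holds with $\Gamma$ truncated to its leading eigenvalues (Theorem 2).
- We evaluate the count, including its leading constant, for flat and power-law spectra (Section 6.2).

## 2 Related Work

### 2.1 Weight-Space Learning

ProbeGen (Kahana et al., 2025) learns probes for whole networks. ProbeX (Horwitz et al., 2025) probes one layer within a *Model Tree*, a family of leaves fine-tuned from a common root. The theorems of Heo et al. (2026) and Shin et al. (2026) describe when responses of a given order can distinguish two matrices. Sarangi et al. (2026) prove identifiability and universality with a number of probes proportional to the parameter count or, using hidden responses, to the width. Our guarantee concerns noise-tolerant predictors, and its probe count does not involve the width.

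### 2.2 Matrix-Vector Queries

Query complexities are known, up to constant or logarithmic factors, for trace estimation (Meyer et al., 2021), Frobenius norm estimation (Chen et al., 2026) and approximation from finite families (Amsel et al., 2026). Zhang and Sun (2026) simulate adaptive scalar measurements of a Gaussian matrix by products with a nearby Gaussian matrix. The trace term in $\kappa_\sigma$ is the effective dimension familiar from sketched ridge regression (Alaoui and Mahoney, 2015). Our lower bound uses the standard fact that adaptive products leave a fresh random block (see Braverman et al., 2020).

### 2.3 Comparison of Experiments and Random Matrices

Comparing observations by simulating one from the other goes back to Blackwell (1953) and Le Cam (1964). Our proofs use the polynomial norm of Bargmann (1961) and the conformal map of Biane (1997). The real case of our determinant inequality corresponds to a local martingale of Wishart processes (Bru, 1991). Second moments of characteristic polynomials were used to control non-Hermitian spectra by Bordenave et al. (2022).

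## 3 Background

### 3.1 Displacements and Gram Envelopes

Let $W\in\mathbb R^{m\times n}$ be the selected layer, $W_*$ a reference, and $\Delta=W-W_*$ the displacement. A positive semidefinite *Gram envelope* $\Gamma\in\mathbb R^{n\times n}$ defines the class

$$\mathcal T(W_*,\Gamma)=\{W:\ (W-W_*)^\top(W-W_*)\preceq\Gamma\}.$$

Every bounded Model Tree lies in such a class. Probes and encoders may depend on $W_*$ and $\Gamma$.

### 3.2 Probing Procedures

A first-order probe matrix $U\in\mathbb R^{n\times r}$ has response $\Phi=\Delta U$. More generally, a *$q$-query procedure* computes at most $q$ products $\Delta v$ or $\Delta^\top v$ and then returns an output. It may be adaptive, randomized and computationally unbounded.

This model contains the single-layer views used in prior work. An order-$j$ response of $W$ or $\Delta$ to $r$ probes costs at most $jr$ queries. The Gram displacement response $(W^\top W-W_*^\top W_*)U$ costs at most $2r$.

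### 3.3 The Noisy Dense Benchmark

A *Gaussian matrix* has independent $N(0,1)$ entries, and $Z$ always denotes one. Our benchmark is any measurable function of $W+\sigma Z$. We write $\|\cdot\|$ for the operator norm and $d_{\rm TV}$ for total variation distance between laws.

## 4 Motivation

**What should a probe count guarantee?** Exact recovery of a generic layer needs a number of probes proportional to its width. A guarantee for one attribute says little about another. Reproducing $W+\sigma Z$ covers all attributes at once, and $\sigma$ records how finely the predictor must resolve the weights.

**Why does the leading constant matter?** A response of fixed order costs a constant number of products per probe. A bound with unspecified constants therefore cannot tell whether such a view is worth its cost. For that, the upper and lower bounds must agree to leading order.

## 5 Method

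### 5.1 From Pinned Gaussians to Probes

Call a random $n\times n$ matrix *$r$-pinned* if it has the law of

$$X=F+(I-P)Z.$$

Here $P$ is a random orthogonal projection of rank at most $r$, $F=PF$, and $Z$ is independent of $(P,F)$. Given $(P,F)$, the mean of $X$ has rank at most $r$. After averaging over $(P,F)$, however, $X$ can be close to a Gaussian whose mean has full rank.

**Lemma 1 (Decoding).** Let $S=\Gamma^{1/2}/\sigma$, and let $X$ be $r$-pinned with $d_{\rm TV}(X,S+Z)\le\delta$. Write $P=EE^\top$ with $E\in\mathbb R^{n\times r}$, and set $U=(\Gamma^{1/2})^\dagger E$ and $H=E^\top F$. For every $W\in\mathcal T(W_*,\Gamma)$, the response $\Phi=\Delta U$ has $\|\Phi\|\le1$, and

$$\widehat W=W_*+\sigma\Phi H+\sigma(I-\Phi\Phi^\top)^{1/2}Z\tag{1}$$

satisfies $d_{\rm TV}(\widehat W,W+\sigma Z)\le\delta$.

*Proof.* The matrix $M=\Delta(\Gamma^{1/2})^\dagger$ is a contraction, with $MS=\Delta/\sigma$ and $ME=\Phi$. The randomized map $X\mapsto MX+(I-MM^\top)^{1/2}Z'$ sends $S+Z$ to $\Delta/\sigma+Z$ in law. Given $(P,F)$, it sends the pinned matrix to a Gaussian with mean $\Phi H$ and independent columns of covariance $I-\Phi\Phi^\top$. Randomized maps do not increase total variation. ∎

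### 5.2 Peeling the Displacement

We build the pinned matrix in small batches, each of which does two jobs. It reads the displacement exactly along the probed directions. It also reuses the randomness of its probes as output noise, which supplies part of the required mean in the other directions. For a suitable law of probe covariances, the two effects together lower $\kappa$ by almost one per probe. The construction depends only on $\Gamma$ and $\sigma$, so all probes are chosen before a leaf is seen.

## 6 Results

### 6.1 Main Results

**Theorem 1 (First-order probes suffice).** For all $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ with the following property. For all $m,n,W_*,\Gamma$ and $\sigma>0$, there are

$$r\le(1+\varepsilon)\kappa_\sigma(\Gamma)+C$$

and random matrices $U\in\mathbb R^{n\times r}$, $H\in\mathbb R^{r\times n}$, independent of $W$, such that (1) satisfies

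$$d_{\rm TV}(\widehat W,\,W+\sigma Z)\le\delta\qquad\text{for every }W\in\mathcal T(W_*,\Gamma).$$

**Corollary 1 (Prediction).** Take any joint law of a leaf $W\in\mathcal T(W_*,\Gamma)$ and an attribute $a$, any metanetwork $g$, and any loss $L$ with values in $[0,1]$. For $r$ as above, there are a fixed $U\in\mathbb R^{n\times r}$ and a deterministic encoder $g'$ with

$$\mathbb E\,L(g'(\Delta U),a)\le\mathbb E\,L(g(W+\sigma Z),a)+\delta.$$

*Proof.* The inequality holds for $g(\widehat W)$ on average over $(U,H,Z)$, and hence for some realization. ∎

Let $\Gamma_{[k]}$ be $\Gamma$ with all but its $k$ largest eigenvalues set to zero.

**Theorem 2 (Lower bound for all views).** For all $\varepsilon,\delta\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon,\delta$, with the following property. For all $m,n,W_*,\Gamma$ and $\sigma>0$, there are a law of $W$ on $\mathcal T(W_*,\Gamma)$ and a $\{0,1\}$-valued loss $L$ such that:

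1. $\mathbb E\,L(W+\sigma Z,W)\le\delta$;
2. the output $Y$ of every $q$-query procedure with $q\le(1-\varepsilon)\kappa_\sigma(\Gamma_{[\lfloor cm\rfloor]})-C$ has $\mathbb E\,L(Y,W)\ge1-\delta$.

In particular, each such procedure has $d_{\rm TV}(Y,W+\sigma Z)\ge1-2\delta$ for some $W$ in the class.

The proofs are in Appendices B and C. When $\operatorname{rank}\Gamma\le cm$ and $\kappa_\sigma(\Gamma)$ is large, the best worst-case error thus falls from nearly one to nearly zero as the budget crosses $\kappa_\sigma(\Gamma)$. Some condition on $m$ is necessary, because $m$ transposed queries read the whole layer.

### 6.2 Special Cases

We always have $\kappa_\sigma(\Gamma)\le\min\{\operatorname{rank}\Gamma,\ 2\sqrt{\operatorname{tr}\Gamma}/\sigma\}$.

**Flat spectra.** If $\Gamma$ has $k$ nonzero eigenvalues, all equal to $s^2$, then

$$\kappa_\sigma(\Gamma)=k-\big(\sqrt k-s/\sigma\big)_+^2 .$$

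This passes from $2\sqrt{\operatorname{tr}\Gamma}/\sigma$ for small displacements to the cost $k$ of exact recovery for large ones.

**Power laws.** Let the eigenvalues be $s^2i^{-p}$ with $p>1$ fixed. Let $s/\sigma\to\infty$ with $\min(m,n)\gg(s/\sigma)^{2/(p+1)}$. Comparing the trace with an integral gives

$$\kappa_\sigma(\Gamma)\sim(p+1)\Big(\frac{\pi}{p^2\sin(\pi/p)}\Big)^{p/(p+1)}(s/\sigma)^{2/(p+1)} .$$

Truncation to $\lfloor cm\rfloor$ eigenvalues changes this by a factor $1-o(1)$. The two theorems therefore match here for square layers too.

## 7 Discussion

The reference enters the count only through the spectrum of the envelope it leaves. In the flat case with $s\ll\sigma\sqrt k$, a reference that halves the displacement asymptotically halves the budget. For a power law, it multiplies the budget by $2^{-2/(p+1)}$. This suggests choosing $W_*$ and $\Gamma$ to minimize $\kappa_\sigma(\Gamma)$ subject to containing the leaves.

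The results also narrow down why additional views can help. Where our bounds match, a leading-order saving must come from a restricted encoder, a restricted set of tasks, or structure that the envelope omits. Low rank with a varying row space is one such structure. One generic product on each side determines a rank-one displacement, although the envelope of all such displacements of a given norm is a multiple of the identity.

## 8 Conclusion

For Gram-bounded displacements in sufficiently wide layers, $\kappa_\sigma(\Gamma)$ is the leading-order number of products needed to match every metanetwork that reads noisy weights. First-order probes attain it.

Several limitations remain. The additive constants are not optimized, so the theorems give no numerical prediction at present probe budgets. The envelope is assumed known, the encoder is unrestricted, and the hard task of Theorem 2 is artificial. We have not determined the leading constant when eigenvalues beyond index $cm$ contribute substantially, as they do for a flat full-rank envelope on a square layer.

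## Appendix A: Preliminaries

By translation and scaling, we take $W_*=0$ and $\sigma=1$ throughout.

### A.1 The Potential

For a matrix $S$ with singular values $s_i$, put $\theta_i=s_i^2$ and

$$f_x(S)=\sum_i\frac{\theta_i}{\theta_i+x},\qquad f_0(S)=\operatorname{rank}S,\qquad\kappa(S)=\min_{x\ge0}\{x+f_x(S)\}.$$

Thus $\kappa(S)=\kappa_1(S^\top S)$. The objective is convex in $x$, so $x>0$ is a minimizer exactly when

$$\sum_i\frac{\theta_i}{(\theta_i+x)^2}=1.\tag{2}$$

In that case $f_x(S)$ is a weighted average of the numbers $\theta_i+x$. If also all $\theta_i\le x/\varepsilon$, then

$$2x\le\kappa(S)\le3x/\varepsilon.\tag{3}$$

### A.2 Polynomial Estimates

Let $T$ be an $n\times n$ matrix of variables, and extend $\langle A,B\rangle=\operatorname{tr}A^\top B$ bilinearly. The *Fock norm* of a polynomial is given by $\|\sum c_\alpha T^\alpha\|_{\mathcal F}^2=\sum\alpha!\,|c_\alpha|^2$. For a matrix of polynomials, sum the squared norms of the entries. This norm is invariant under unitary changes of variables, and multiplication by a variable is adjoint to differentiation in it.

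**Lemma 2 (Fock bounds).** Let $Q$ be a matrix of homogeneous polynomials of degree $j$, and let $M$ be a constant complex matrix. Whenever the sizes agree,

$$\|\langle T,Q\rangle\|_{\mathcal F}^2\le(j+1)\|Q\|_{\mathcal F}^2,\qquad\|MT^\top Q\|_{\mathcal F}^2\le(\|M\|_F^2+j\|M\|^2)\|Q\|_{\mathcal F}^2.\tag{4}$$

For a polynomial $p$, a Schwartz function $\varphi$, a fixed $X_0$ and $\Sigma\succ0$,

$$\big|\mathbb E\,[p(\nabla)\varphi](X_0+\Sigma^{1/2}Z)\big|\le\|\varphi\|_\infty\|p(\Sigma^{-1/2}T)\|_{\mathcal F}.\tag{5}$$

*Proof.* For a set $\mathcal I$ of variables, adjointness and Cauchy–Schwarz give

$$\Big\|\sum_{e\in\mathcal I}T_eQ_e\Big\|_{\mathcal F}^2=\sum_e\|Q_e\|_{\mathcal F}^2+\sum_{e,e'}(\partial_{e'}Q_e,\partial_eQ_{e'})_{\mathcal F}\le\sum_e\|Q_e\|_{\mathcal F}^2+\sum_{e,e'\in\mathcal I}\|\partial_{e'}Q_e\|_{\mathcal F}^2 .$$

Euler's identity gives $\sum_{e'}\|\partial_{e'}Q_e\|_{\mathcal F}^2=j\|Q_e\|_{\mathcal F}^2$ when $e'$ runs over all variables. This proves the first bound.

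For the second, change variables so that $M^*M=\operatorname{diag}(w_k)$, and treat one column of $Q$ at a time. Apply the display with $\mathcal I$ the $k$-th column of $T$, multiply by $w_k$, and sum over $k$.

For (5), differentiate in $Z$ and integrate by parts. Each $\partial^\alpha$ becomes a Hermite polynomial. These are orthogonal with squared norms $\alpha!$, so Cauchy–Schwarz applies. ∎

### A.3 Determinant Estimates

For complex $n\times n$ matrices $X,M$ and an $n\times2$ Gaussian matrix $g$, define

$$\Psi(X,M)=\mathbb E_g\det(XX^*+Mgg^\top M^*).$$

If $X$ is invertible, then

$$\Psi(X,M)=|\det X|^2(1+2e_1+2e_2),\tag{6}$$

where $e_j$ is the $j$-th elementary symmetric function of the squared singular values of $X^{-1}M$.

**Lemma 3 (Determinants under noise).**

(i) Let $X_0$ be an invertible complex matrix. Let $M,P,B$ be real, with $\|P\|\le1$ and $\|B\|\le4$. Then

$$|\det X_0|\ \mathbb E\,\Psi(X_0-MPZB,M)^{-1/2}\le16 .$$

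(ii) If $\Theta\succeq0$ is real with eigenvalues $\theta_i$, and $\zeta\in\mathbb C$, then

$$\mathbb E\,\Psi(\zeta I-\Theta-\Theta^{1/2}Z,\Theta^{1/2})=\mathcal E_\Theta(\zeta):=\int_0^\infty\frac{t^2}{2}e^{-t}\prod_i(|\zeta-\theta_i|^2+t\theta_i)\,dt .$$

*Proof.* (i) On full-rank complex $n\times(n+2)$ matrices, let $h(X)=\log\det XX^*$ and $N=(XX^*)^{-1}$. The first two derivatives of $h$ in a real direction $E$ are

$$2\operatorname{Re}\operatorname{tr}(EX^\dagger),\qquad2\operatorname{tr}\big(NE(I-X^\dagger X)E^\top\big)-2\operatorname{Re}\operatorname{tr}\big((EX^\dagger)^2\big).$$

Sum over coordinate directions, using $\|X^\dagger\|_F^2=\operatorname{tr}N$ and $\operatorname{tr}(I-X^\dagger X)=2$. In the real parts of the entries, the squared gradient of $h$ is at most $4\operatorname{tr}N$ and its Laplacian is at least $2\operatorname{tr}N$.

Hence $e^{-h/2}$ is superharmonic where it is finite. Its truncations $\min(e^{-h/2},k)$ are continuous and superharmonic everywhere. Adding a real Gaussian matrix to $X$ therefore does not increase $e^{-h/2}$ in expectation.

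Apply this at $X=[V^{-1},0]$ for an invertible $V$, and use Jensen's inequality in the last two columns. This gives

$$\mathbb E\,\Psi(I+VZ,V)^{-1/2}\le1,$$

which extends to singular $V$ by Fatou's lemma.

Now take $V=-BX_0^{-1}MP$ and $X=X_0-MPZB$. Then $\det X=\det X_0\det(I+VZ)$ and $(I+VZ)^{-1}V=-BX^{-1}MP$. By (6), $|\det X_0|^2\Psi(I+VZ,V)\le4^4\Psi(X,M)$, which proves the claim.

(ii) Take $\Theta$ diagonal. The left side is the expected squared norm of the wedge product of the rows $(\zeta-\theta_i)\mathbf e_i-\sqrt{\theta_i}\,z_i$, where the $z_i$ are independent Gaussians in $\mathbb R^{n+2}$. Expand according to the set $I$ of rows that contribute noise. The terms are orthogonal, with second moments

$$\tfrac12(|I|+2)!\prod_{i\in I}\theta_i\prod_{i\notin I}|\zeta-\theta_i|^2 .$$

Their sum is the stated integral. ∎

## Appendix B: Sufficiency

By Lemma 1, it suffices to approximate $S+Z$ by a pinned matrix. This problem is invariant under rotations on both sides, so we may take $S$ diagonal and nonnegative at each stage. Fix a small $\varepsilon\le1/20$. Constants $c,C$ depend only on $\varepsilon$.

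### Step 1: Compose pinned matrices.

We use one observation. Suppose $F=PF$, and a matrix $M$ preserves $\operatorname{range}P$ and is the identity on its orthogonal complement. If $Z$ is independent of $(P,F,M)$, then $F+MZ$ is pinned with projection $P$. Indeed, $MPZ$ is conditionally independent of $(I-P)Z$ and can be absorbed into $F$.

A *move* of cost $k$ and error $\delta_1$ consists of a fixed matrix $A$ and a $k$-pinned $X_1=F_1+(I-P_1)Z$ with $d_{\rm TV}(X_1,A+Z)\le\delta_1$. Its *residual* is $S'=(I-P_1)(S-A)$. The matrix

$$X_1+S-A=F_1+P_1(S-A)+(I-P_1)(S'+Z)$$

is within $\delta_1$ of $S+Z$. Given $(P_1,F_1)$, replace $S'+Z$ by a pinned approximation with projection $P_2$. By the observation, the result is pinned on the sum of the ranges of $P_1$ and $P_2$.

Thus costs and errors add along a sequence of moves. The choices can be made measurably, since a move also applies to all nearby $S$ and $\kappa$ is continuous.

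### Step 2: Simulate a shift with one batch.

Identify $\mathbb R^{n\times2\ell}$ with $\mathbb C^{n\times\ell}$ by pairing columns as real and imaginary parts. Given complex diagonal matrices $R_1,\dots,R_\ell$, let $\mathcal R$ be the real-linear map that multiplies complex column $b$ by $R_b$.

For a Gaussian $G\in\mathbb R^{n\times2\ell}$, put $B=\mathcal RG$. The entries of $B$ are independent centered Gaussians. In row $i$, both columns of pair $b$ have variance $|(R_b)_{ii}|^2$.

**Lemma 4 (One batch).** There are $c,C>0$ with the following property. Suppose $2\le d\le\ell$ and

$$\|R_b\|_F\le1-6\varepsilon,\qquad\|R_b\|^2\le c/\ell,\qquad\operatorname{Re}\sum_bR_b^{\otimes j}=0\quad(2\le j\le d).$$

Then, with $A=2\operatorname{Re}\sum_bR_b$,

$$d_{\rm TV}\big(BG^\top+(I-BB^\top)_+^{1/2}Z,\ A+Z\big)\le C\ell^2e^{-\varepsilon d}.$$

The first matrix is pinned on $\operatorname{range}B$, so this is a move of cost $2\ell$.

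*Proof.* *Cutoff.* For a unit vector $v$, the entries of $Bv$ are independent. Their variances are at most $c/\ell$ and sum to at most $(1-6\varepsilon)^2$. Gaussian concentration gives $\Pr(\|Bv\|>1-5\varepsilon)\le e^{-\varepsilon^2\ell/(2c)}$. Take a union bound over an $\varepsilon$-net of size $(3/\varepsilon)^{2\ell}$. For sufficiently small $c\le\varepsilon^2$, this gives

$$\Pr(\|B\|>1-4\varepsilon)\le e^{-\ell}.$$

Let $\chi(G)$ equal $1$ for $\|B\|\le1-4\varepsilon$, equal $0$ for $\|B\|\ge1-3\varepsilon$, and be linear in $\|B\|$ in between. Almost everywhere, $\|\nabla\chi\|_F\le\mathbf 1\{\|B\|>1-4\varepsilon\}$.

*Interpolation.* On the support of $\chi$, and for $0\le t\le1$, set

$$\Sigma=I-t^2BB^\top\succeq3\varepsilon I,\qquad Y_t=t(BG^\top-A)+\Sigma^{1/2}Z .$$

Define $\mathcal LV=T^\top\mathcal RV$ and $\Xi=(I-t\mathcal L)G$. Then $\mathbb E[e^{\langle T,Y_t\rangle}\mid G]=e^\psi$, where

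$$\psi=\tfrac12\langle T,T\rangle-t\langle T,A\rangle+\tfrac12\langle G,G\rangle-\tfrac12\langle\Xi,\Xi\rangle,\qquad\partial_t\psi=\langle\Xi,\mathcal LG\rangle-\langle T,A\rangle .$$

For imaginary $T$, we have $|e^\psi|\le1$ on the support of $\chi$. For a vector field $V$ linear in $G$, integration by parts in $G$ gives

$$\mathbb E\big[\chi e^\psi\langle\Xi,(I-t\mathcal L)V\rangle\big]=\mathbb E\big[e^\psi(\chi\operatorname{div}V+\langle\nabla\chi,V\rangle)\big].\tag{7}$$

Let $\Pi_j$ project onto the coordinates $i$ with $\max_b|(R_b)_{ii}|^2\le\varepsilon^2/j$. Then $\Pi_j=I$ for $j\le\ell$, and $\operatorname{rank}(I-\Pi_j)\le\ell j/\varepsilon^2$. Define

$$V_0=G,\qquad V_j=\Pi_j\mathcal LV_{j-1},\qquad E_j=(I-\Pi_j)\mathcal LV_{j-1}.$$

These eventually vanish, because $R_b\Pi_j=0$ for large $j$. With $V=\sum_{j\ge1}t^{j-1}V_j$, telescoping gives

$$\mathcal LG=(I-t\mathcal L)V+\sum_{j>\ell}t^{j-1}E_j.$$

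For real $T$, complex column $b$ of $V_j$ is $M_{b,j}g_b$. Here $g_b$ is complex column $b$ of $G$, $M_{b,0}=I$ and $M_{b,j}=\Pi_jT^\top R_bM_{b,j-1}$. Hence $\operatorname{div}V_j=2\operatorname{Re}\sum_b\operatorname{tr}M_{b,j}$. This equals $\langle T,A\rangle$ for $j=1$ and vanishes for $2\le j\le d$. These are polynomial identities, so they also hold for imaginary $T$.

By (7) and Fourier inversion, every Schwartz function $\varphi$ therefore satisfies

$$\frac{d}{dt}\mathbb E[\chi\varphi(Y_t)]=\mathbb E\,[p_t(\nabla)\varphi](Y_t),$$

where

$$p_t(T)=\chi\sum_{j>d}t^{j-1}\operatorname{div}V_j+\sum_{j\ge1}t^{j-1}\langle\nabla\chi,V_j\rangle+\chi\sum_{j>\ell}t^{j-1}\langle\Xi,E_j\rangle .$$

*Remainders.* To apply (5), fix $G$ and substitute $\Sigma^{-1/2}T$ for $T$. All norms below are taken after this substitution. It replaces each factor $T^\top R_b$ by $T^\top\widetilde R_b$, where $\widetilde R_b=\Sigma^{-1/2}R_b$. Since $\Sigma-I$ has rank at most $2\ell$,

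$$\|\widetilde R_b\|_F^2\le(1-6\varepsilon)^2+2\varepsilon/3,\qquad\|\widetilde R_b\Pi_j\|^2\le\varepsilon/(3j).$$

Put $Q_{b,j}=\widetilde R_bM_{b,j}$, so that $Q_{b,j}=\widetilde R_b\Pi_jT^\top Q_{b,j-1}$. As $(1-6\varepsilon)^2+\varepsilon\le e^{-8\varepsilon}$ and $\|\widetilde R_bg_b\|\le C$, induction with (4) gives

$$\|Q_{b,j}\|_{\mathcal F}\le e^{-4\varepsilon j},\qquad\|Q_{b,j}g_b\|_{\mathcal F}\le Ce^{-4\varepsilon j}.$$

Each of $\operatorname{div}V_j$, $\langle\nabla\chi,V_j\rangle$ and $E_j$ is obtained from the $Q_{b,j-1}$ by one more multiplication by $T$. For example, $\operatorname{tr}M_{b,j}=\langle T,Q_{b,j-1}\Pi_j\rangle$. Thus (4) yields

$$\|\operatorname{div}V_j\|_{\mathcal F}+\|E_j\|_{\mathcal F}\le C\ell\sqrt j\,e^{-4\varepsilon j},\qquad\|\langle\nabla\chi,V_j\rangle\|_{\mathcal F}\le C\ell\sqrt j\,e^{-4\varepsilon j}\|\nabla\chi\|_F .$$

Finally, after the substitution,

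$$\langle\Xi,E_j\rangle=\langle(I-\Pi_j)G,E_j\rangle-t\langle T,\Sigma^{-1/2}BE_j^\top\rangle .$$

Since $\mathbb E\|(I-\Pi_j)G\|_F\le C\ell\sqrt j$, we get $\mathbb E[\chi\|\langle\Xi,E_j\rangle\|_{\mathcal F}]\le C\ell^2je^{-4\varepsilon j}$.

Summing over $j$ bounds the derivative by $C\ell^2e^{-\varepsilon d}\|\varphi\|_\infty$. Integrate over $t$, and remove $\chi$ at cost $O(e^{-\ell})\|\varphi\|_\infty$. The claim follows because $Y_0=Z$ and $Y_1+A$ is the batch output. ∎

### Step 3: Choose the directions.

Let $u\in\mathbb R^J$ be a unit vector with positive entries, and let $y\in(0,1]^J$. On the unit sphere of $\mathbb C^J$, define

$$\mathcal G(z)=2\operatorname{Re}\sum_ky_ku_kz_k-\frac{\sum_ky_k^2|z_k|^2}{\sum_ky_k|z_k|^2},\qquad|\mathcal G|\le3 .$$

Step 5 will show that a probe with profile $z$ lowers $\kappa$ by about $1+\mathcal G(z)$.

**Lemma 5 (Optimal directions).** There is a probability measure $\nu$ on the sphere with $\int\mathcal G\,d\nu=0$ and $\int\operatorname{Re}z^\alpha\,d\nu=0$ for every multi-index with $|\alpha|\ge2$.

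*Proof.* Put

$$z_k(w)=\frac{u_k}{wy_k-1},\qquad h(w)=w+\sum_k\frac{(u_k/y_k)^2}{w-1/y_k},\qquad\Omega=\{w:\operatorname{Im}w>0,\ \|z(w)\|<1\}.$$

Biane (1997) proves the following for any finite positive measure $\mu$ on $\mathbb R$. The map $w\mapsto w+\int(w-t)^{-1}d\mu(t)$ sends $\{\operatorname{Im}w>0,\ \int|w-t|^{-2}d\mu(t)<1\}$ conformally onto the upper half-plane, and extends to a homeomorphism of the closures. This applies to $h$ and $\Omega$. Let $\omega$ be the inverse. Then $\|z(\omega(v))\|\le1$ and $\omega(v)=v+O(1)$.

The set $\mathcal S=\{v\in\mathbb R:\omega(v)\notin\mathbb R\}$ is open, bounded and semialgebraic. It is therefore a finite union of intervals $(a_j,b_j)$, listed from left to right. On $\mathcal S$ we have $\|z(\omega(v))\|=1$.

The half-line $(-\infty,0]$ lies in $\overline\Omega$. Also $h'(0)=1-\|u\|^2=0$ and $h''(0)<0$. Hence $a_1=h(0)$, and $|\omega(v)|\asymp|v-a_1|^{1/2}$ near $a_1$.

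Let $F(v)=\prod_j((v-a_j)/(v-b_j))^{1/2}$ on the upper half-plane, with $F(\infty)=1$. Its boundary values are real off $\mathcal S$ and equal $-i|F|$ on $\mathcal S$. Let $g$ be either $z(w)^\alpha$ with $|\alpha|\ge2$, or

$$g_0(w)=\sum_k\frac{u_k^2}{w-1/y_k}-\frac1w .$$

In both cases $g$ has real coefficients and is $O(w^{-2})$ at infinity. The function $g(\omega(v))F(v)$ is analytic in the upper half-plane and is $O(v^{-2})$. It is bounded near $a_1$, and has at worst inverse square-root singularities at the $b_j$. By Cauchy's theorem, its integral over $\mathbb R$ is zero. Taking imaginary parts gives

$$\int_{\mathcal S}\operatorname{Re}g(\omega(v))\,|F(v)|\,dv=0 .$$

Let $\nu$ be the image of the normalized measure $|F|\,dv$ on $\mathcal S$ under $z\circ\omega$. It remains to identify $\mathcal G$. We have $(y_k-1/w)z_k(w)=u_k/w$. When $\|z(w)\|=1$, summing squared moduli gives

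$$\sum_k y_k^2|z_k|^2=2\operatorname{Re}(1/w)\sum_k y_k|z_k|^2.$$

Hence $\mathcal G(z(w))=2\operatorname{Re}g_0(w)$, whose integral vanishes. ∎

### Step 4: Discretize with exact moments.

For $1\le j\le D$ and real $|\tau|\le1/2$, there are $\xi_1,\dots,\xi_D$ in the unit disc with

$$\sum_b\xi_b^{\,i}=\tau\,\mathbf 1\{i=j\}\qquad(1\le i\le D).\tag{8}$$

To see this, truncate the series of $\exp(-\tau w^j/j)$ at degree $D$. The nonconstant coefficients have absolute sum at most $e^{1/2}-1<1$. The truncation therefore factors as $\prod_{b\le D}(1-\xi_bw)$ with $|\xi_b|<1$. Comparing logarithms gives (8).

**Lemma 6 (Discretization).** Let $\ell_0,d\ge2$ and $D=(d+1)^J$. There is a list of points in the ball of radius $1-6\varepsilon$ in $\mathbb C^J$ for which $\operatorname{Re}\sum z^\alpha=0$ whenever $2\le|\alpha|\le d$. It consists of:

- $\ell_0-O(D)$ *main* points $(1-6\varepsilon)z_b$, with $\|z_b\|=1$ and $\sum_b\mathcal G(z_b)=O(D)$;
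- $O(D^3)$ *correction* points, whose sum is zero.

*Proof.* By Carathéodory's theorem, some probability measure with at most $D+2$ atoms on the sphere agrees with $\nu$ on $\mathcal G$ and on the moments in question. Take $\lfloor\ell_0p\rfloor$ copies of each atom of mass $p$, scaled by $1-6\varepsilon$.

The error in moment $\alpha$ is at most $(D+2)\rho^\alpha$, where the nonnegative vector $\rho$ maximizes $|z^\alpha|$ on the ball. The map $j(\beta)=\sum_k\beta_k(d+1)^{k-1}$ sends the multi-indices with $1\le|\beta|\le d$ injectively into $[1,D]$. Apply (8) with $j=j(\alpha)$, and form the $D$ points

$$\big(\rho_k\,\xi_b^{(d+1)^{k-1}}\big)_{k\le J},\qquad b\le D.$$

They lie in the ball. They add $\tau\rho^\alpha$ to moment $\alpha$, and zero to every other moment of degree $1$ to $d$. Hence $2(D+2)$ such sets cancel the error in moment $\alpha$. Repeat for each $\alpha$. ∎

### Step 5: Lower the potential.

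**Lemma 7 (Progress).** There are an absolute constant $C_0$ and $N_0=N_0(\varepsilon)$ with the following property. If $N=\kappa(S)\ge N_0$, there is a move of some cost $k\in[1,N]$ and error at most $N^{-2}$ such that

$$\kappa(S')\le N-(1-C_0\varepsilon)k$$

with probability at least $1-N^{-2}$.

*Proof.* Let $x$ be a minimizer for $S$. If some nonzero $\theta_i\ge x/\varepsilon$, use $A=0$ and $X_1=Z$, pinned on coordinate $i$. This move has cost one and no error. It lowers $f_x$ by $\theta_i/(\theta_i+x)\ge1-\varepsilon$.

Otherwise (2) and (3) hold. Put $u_i=s_i/(\theta_i+x)$ and $y_i=x/(\theta_i+x)$. Then $\sum u_i^2=1$, $u_i^2\le1/(4x)$ and $y_i\ge\varepsilon/2$.

*The batch.* Sort the indices into $\lceil1/\varepsilon\rceil$ groups, on each of which $y_i$ varies by at most $\varepsilon$. Keep the groups $I_1,\dots,I_J$ whose weight $\pi_k=\sum_{I_k}u_i^2$ is at least $\varepsilon^2$. Their total weight is $\bar\pi\ge1-2\varepsilon$. Apply Lemmas 5 and 6 to

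$$\bar u_k=\sqrt{\pi_k/\bar\pi},\qquad\bar y_k=\sum_{I_k}u_i^2y_i/\pi_k,\qquad\ell_0=\lfloor N^{1/4}\rfloor,\qquad d=\lceil\log^2N\rceil .$$

Below, $o(\cdot)$ refers to $N\to\infty$ with $\varepsilon$ fixed, uniformly in $S$. Since $D$ is polylogarithmic in $N$, the list has $\ell=(1+o(1))\ell_0$ points.

For each point $z$, let $R(z)$ be diagonal, with entries $z_ku_i/\sqrt{\pi_k}$ on $I_k$ and zero elsewhere. Then $\|R(z)\|_F=\|z\|$ and $\|R(z)\|^2\le C/N$. The entries of $R(z)^{\otimes j}$ are real multiples of monomials of degree $j$. Lemma 4 therefore gives a move of cost $2\ell$ and error at most $N^{-2}$.

*Gain from the shift.* The function $s\mapsto s^2/(s^2+x)$ has derivative $2y_iu_i$ at $s_i$, and its second derivative is at most $2/x$ in modulus. The matrix $A$ is diagonal with $\|A\|_F\le2\ell$. Thus

$$f_x(S)-f_x(S-A)\ge4(1-6\varepsilon)\sqrt{\bar\pi}\sum_{b\ \rm main}\operatorname{Re}\sum_k\bar y_k\bar u_kz_{bk}-o(\ell).\tag{9}$$

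*Gain from the projection.* Let $B_0$ consist of the $k_0=(2-o(1))\ell$ real columns of $B$ that belong to main points, and let $P_0$ project onto their span. Projecting out further directions only lowers $f_x$, so $f_x(S')\le f_x((I-P_0)(S-A))$.

Put $M=x((S-A)^2+xI)^{-1}$. If $B_0$ has full column rank, block inversion gives

$$f_x(S-A)-f_x((I-P_0)(S-A))=k_0-\operatorname{tr}\big[(B_0^\top MB_0)^{-1}B_0^\top M^2B_0\big].\tag{10}$$

Indeed, use blocks adapted to $P_0$. The inverse of $(M^{-1})_{22}$ is $M_{22}-M_{21}M_{11}^{-1}M_{12}$, whose trace is $\operatorname{tr}M-\operatorname{tr}[M_{11}^{-1}(M^2)_{11}]$.

We have $\|M-\operatorname{diag}(y)\|\le2\ell/\sqrt x=o(1)$. For $j=0,1,2$, consider $B_0^\top\operatorname{diag}(y)^jB_0$. The entries of $B_0$ have variances at most $C/N$, summing to at most one in each column. By Bernstein's inequality, each entry of this product is within $N^{-1/3}$ of its mean, except with probability $2e^{-cN^{1/3}}$. So with probability at least $1-N^{-2}$, all three products are within $o(1)$ of their means in operator norm.

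The means are diagonal. After division by $(1-6\varepsilon)^2$, the entries belonging to $z_b$ equal $1$ for $j=0$ and $\sum_k\bar y_k|z_{bk}|^2\ge\varepsilon/2$ for $j=1$. For $j=2$ they are at most $\sum_k\bar y_k^2|z_{bk}|^2+\varepsilon^2$. Hence (10) is at least

$$2\sum_{b\ \rm main}\Big(1-\frac{\sum_k\bar y_k^2|z_{bk}|^2}{\sum_k\bar y_k|z_{bk}|^2}-2\varepsilon\Big)-o(\ell).$$

Adding (9), and using $\kappa(S')\le x+f_x(S')$, we obtain

$$\kappa(S)-\kappa(S')\ge2\sum_{b\ \rm main}\big(1+\mathcal G(z_b)-18\varepsilon\big)-o(\ell)\ge(1-19\varepsilon)\,2\ell .\qquad∎$$

### Step 6: Iterate and finish.

Assume $C_0\varepsilon\le1/2$, and enlarge $N_0$ so that $2\sum_{j\ge0}(N_0+j/2)^{-2}\le\delta/2$. Apply Lemma 7 until the potential is below $N_0$. If a move fails to lower it as promised, stop, use $Z$ for the residual, and count this event as error.

Successive potentials differ by at least $1/2$. The total error is therefore at most $\delta/2$, and the total cost is at most $\kappa(S)/(1-C_0\varepsilon)$.

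It remains to treat a matrix with $\kappa<N_0$, whose minimizer satisfies $x<N_0$. At most $2N_0$ of its $\theta_i$ exceed $N_0$. Pin those coordinates directly. The remaining diagonal matrix $S_0$ has $\|S_0\|_F^2\le2N_0^2$.

Apply (8) with $j=1$, $\tau=1/2$ and $D=d$. Take $k=\lceil2N_0^2d/c\rceil$ copies of each matrix $\xi_bS_0/k$. Lemma 4 applies with $\ell=kd$ and $A=S_0$, leaving residual zero. Its error $C(kd)^2e^{-\varepsilon d}$ is below $\delta/2$ for some $d=d(\varepsilon,\delta)$.

The total cost is $\kappa(S)/(1-C_0\varepsilon)+C(\varepsilon,\delta)$. Rescaling $\varepsilon$ and applying Lemma 1 proves Theorem 1. ∎

## Appendix C: Necessity

The test uses the characteristic polynomial of $\Delta^\top Y$. After $q$ queries, the conditional mean of this matrix has rank at most $q$. We show that its characteristic polynomial cannot then obey the bounds that hold for $Y=\Delta+Z$.

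We may assume $\varepsilon\le1/2$. Constants $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. A parameter $\eta=\eta(\varepsilon)\le1/8$ is fixed in Step 5, and $c=\min(\eta^2/4,\varepsilon)$.

### Step 1: Normalize the spectrum.

Work in the eigenbasis of $\Gamma$. Keep only the columns that belong to nonzero eigenvalues $\lambda_i$ of $\Gamma_{[\lfloor cm\rfloor]}$, and set the other columns to zero. We may thus assume $1\le n\le cm$.

For $x>0$, put $\theta_i=\min(\lambda_i,x/\varepsilon)$. The left side of (2) is then continuous in $x$. It tends to infinity as $x\to0$ and to zero as $x\to\infty$. Choose $x$ so that (2) holds.

Let $\Theta=\operatorname{diag}(\theta_i)$, $S=\Theta^{1/2}$ and $\kappa=\kappa(S)$. Then (3) holds. Since $\theta_i/(\theta_i+x)\ge(1-\varepsilon)\lambda_i/(\lambda_i+x)$, we have

$$\kappa\ge(1-\varepsilon)\kappa_1(\Gamma_{[\lfloor cm\rfloor]}).$$

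After rescaling $\varepsilon$, it suffices to treat $q\le(1-\varepsilon)\kappa$. By (3), the additive constant in the theorem lets us assume that $x$ exceeds any given function of $\varepsilon$ and $\delta$. Note that $m\ge n\ge\kappa\ge2x$.

### Step 2: Define the task.

Let $\Delta=(1-\eta)GS/\sqrt m$, where $G$ is an $m\times n$ Gaussian matrix. Let $\mathcal A$ be the event that all singular values of $G/\sqrt m$ lie in $[1-\eta,1+\eta]$. The standard Gaussian singular value bounds give $\Pr(\mathcal A)\ge1-2e^{-\eta^2m/8}\ge1/2$. On $\mathcal A$,

$$(1-4\eta)\Theta\preceq\Theta':=\Delta^\top\Delta\preceq\Theta .$$

The hard law is that of $\Delta$ conditioned on $\mathcal A$.

Let $\varrho=(1+\varepsilon/4)x$, and let $\gamma=\gamma(\varepsilon)\le\varepsilon/8$ be as fixed in Step 4. Define two circles,

$$\mathcal C_1=\{|\zeta|=\varrho\},\qquad\mathcal C_2=\{|\zeta-x/\varepsilon|=x/\varepsilon+(1+\gamma/2)x\}.$$

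Both lie in $|\zeta|\le4x/\varepsilon$. Let $\mu$ be the average of their uniform probability measures. Put $\mathcal D(\zeta)=\Psi(\zeta I-\Delta^\top Y,S)$ and $b=32/\delta$. An output $Y$ *passes*, and has loss zero, if

$$\|Y\|\le4\sqrt m\qquad\text{and}\qquad\int\frac{\mathcal D}{\mathcal E_\Theta}\,d\mu\le b\,e^{32\eta x/\varepsilon}.\tag{11}$$

Otherwise its loss is one.

Fix $\Delta$ in $\mathcal A$ and take $Y=\Delta+Z$. Since $\|\Delta\|^2\le x/\varepsilon\le m$, the first condition fails with probability at most $e^{-m/2}$.

The matrix $\Delta^\top Y$ has the law of $\Theta'+\Theta'^{1/2}Z$. As $\Theta\preceq2\Theta'$, equation (6) and Lemma 3(ii) give $\mathbb E\,\mathcal D\le4\mathcal E_{\Theta'}$. The ordered eigenvalues satisfy $(1-4\eta)\theta_i\le\theta_i'\le\theta_i$, so

$$|\zeta-\theta_i'|^2+t\theta_i'\le|\zeta-\theta_i|^2+(t+8\eta|\zeta|)\theta_i .$$

Shifting $t$ in the integral gives $\mathcal E_{\Theta'}\le e^{8\eta|\zeta|}\mathcal E_\Theta$. By Markov's inequality, the second condition fails with probability at most $4/b$. This proves part 1 of the theorem.

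### Step 3: Extract a polynomial from a passing output.

Run a $q$-query procedure on the unconditioned $\Delta$. Each query can be answered by one product with $G$ or $G^\top$, so we reveal that product. Let $P_1$ and $P_2$ project onto the orthogonal complements of the left and right query vectors for $G$.

Condition on the transcript and on the procedure's randomness. These determine $Y$ and the matrix $G_0=G-P_1GP_2$, which has rank at most $q$. The block $P_1GP_2$ is conditionally a fresh Gaussian block. This follows by induction, since each informative query reveals one row or column of the current block in a basis determined by the past.

Consequently, $\Delta^\top Y$ has the conditional law of $K_0+SP_2ZB$, where

$$K_0=(1-\eta)SG_0^\top Y/\sqrt m,\qquad B=(1-\eta)(Y^\top P_1Y/m)^{1/2}.$$

The polynomial $p(\zeta)=\det(\zeta I-K_0)$ is monic of degree $n$ and divisible by $\zeta^{n-q}$. If $\|Y\|\le4\sqrt m$, then $\|B\|\le4$. Lemma 3(i) therefore gives

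$$\mathbb E\Big[\mathbf 1\{\|Y\|\le4\sqrt m\}\int|p|\,\mathcal D^{-1/2}d\mu\Big]\le16 .$$

Suppose the procedure passes with probability greater than $\delta$ given $\mathcal A$. It then passes with unconditional probability greater than $\delta/2=16/b$. By Markov's inequality, some outcome satisfies both (11) and $\int|p|\mathcal D^{-1/2}d\mu\le b$. For that outcome, Hölder's inequality gives

$$\int\big(|p|^2/\mathcal E_\Theta\big)^{1/3}d\mu\le b\,e^{11\eta x/\varepsilon}.\tag{12}$$

We show that no monic polynomial of degree $n$ divisible by $\zeta^{n-q}$ satisfies (12). Write $D(\zeta)=\prod_i(\zeta-\theta_i)$. Let $\mathrm{err}$ denote any quantity bounded by $C_\varepsilon(\log b+\eta x)$.

### Step 4: Low rank makes the polynomial small near $-x$.

Let $w=\sum_i\theta_i/(\theta_i+\varrho)^2$. From (2) and $\theta_i\le x/\varepsilon$, we get $1-\varepsilon/2\le w\le1-c_\varepsilon$. On $\mathcal C_1$,

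$$|\zeta-\theta_i|^2+t\theta_i=(\varrho+\theta_i)^2+(t-2\varrho-2\operatorname{Re}\zeta)\theta_i .$$

Use $1+v\le e^v$ in each nonnegative factor and integrate over $t$. This gives

$$|e^{w\zeta}|^2\,\mathcal E_\Theta(\zeta)\le(1-w)^{-3}e^{-2w\varrho}|D(-\varrho)|^2\qquad(\zeta\in\mathcal C_1).\tag{13}$$

The function $e^{w\zeta}\zeta^{q-n}p(\zeta)$ is entire, so its modulus to the power $2/3$ is subharmonic. Bound that power by its Poisson integral over $\mathcal C_1$, and apply (12) and (13). For $0<|\zeta|\le(1+\varepsilon/8)x$, we obtain

$$\log|p(\zeta)/D(\zeta)|\le\Lambda(-\varrho)-\Lambda(\zeta)+\mathrm{err},$$

where

$$\Lambda(\zeta)=w\operatorname{Re}\zeta+q\log|\zeta|+\sum_i\log|1-\theta_i/\zeta| .$$

For $x\le v\le\varrho$, we have $wv+f_v(S)\ge(1-\varepsilon/2)(x+f_x(S))=(1-\varepsilon/2)\kappa$. Therefore

$$\frac{d}{dv}\Lambda(-v)=\frac{q-wv-f_v(S)}{v}\le-\frac{\varepsilon\kappa}{2v}.$$

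Integrating, and using $\kappa\ge2x$, gives $\Lambda(-\varrho)-\Lambda(-x)\le-\varepsilon^2x/5$.

On the disc $|\zeta+x|\le x/2$, the gradient of $\Lambda$ has norm at most $1+2q/x+4f_x(S)/x\le1+18/\varepsilon$. Choose $\gamma$ so that $\gamma(1+18/\varepsilon)\le\varepsilon^2/10$. Then

$$\log|p/D|\le-\varepsilon^2x/10+\mathrm{err}\qquad\text{on }|\zeta+x|\le\gamma x.\tag{14}$$

### Step 5: A monic polynomial cannot be that small.

On $\mathcal C_2$,

$$|\zeta-\theta_i|\ge\theta_i+(1+\gamma/2)x\ge(1+\gamma\varepsilon/4)(\theta_i+x).$$

Hence $\sum_i\theta_i/|\zeta-\theta_i|^2\le1-c_\varepsilon$, and so $\mathcal E_\Theta\le C_\varepsilon|D|^2$ there. By (12) and Jensen's inequality, the average of the positive part of $\log|p/D|$ over $\mathcal C_2$ is at most $\mathrm{err}$.

The circle $\mathcal C_2$ passes through $-(1+\gamma/2)x$, so a fraction at least $c_\varepsilon$ of it lies in the disc of (14). The ratio $p/D$ is analytic on and outside $\mathcal C_2$, and equals one at infinity. The sub-mean inequality at infinity gives

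$$0\le\operatorname*{avg}_{\mathcal C_2}\log|p/D|\le-c_\varepsilon x+C_\varepsilon(\log b+\eta x).$$

These constants do not depend on $\eta$. Fix $\eta\le c_\varepsilon/(2C_\varepsilon)$. The inequality then fails once $x$ exceeds a constant depending only on $\varepsilon$ and $\delta$.

Thus every $q$-query procedure passes with probability at most $\delta$. This proves part 2 and completes the proof of Theorem 2. ∎
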